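# A Short Pathwise Analysis of Frugal Hyperparameter Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** When hyperparameters affect training time, a tuning method should be judged by its total cost. Wu, Wang and Huang (2021) showed that the randomized direct search FLOW² converges at rate $O(\sqrt{d/K})$ and spends $O(d\epsilon^{-2})$ times the cost of a locally optimal configuration. Their proof partitions the sphere of directions to determine which step the algorithm accepts. We show that this never has to be determined. For every direction, the decrease in loss equals the stepsize times the absolute directional derivative, up to one Taylor remainder. The convergence bounds follow by summation, with no loss in the constants. The two cases of the cost bound follow from a single, slightly stronger inequality that holds on every run.

## 1 Introduction

Tuning a learning algorithm means training it many times. Some hyperparameters, such as the size of an ensemble, change the price of one training run by orders of magnitude. A useful guarantee must therefore control both the number of iterations and the price of each. Wu, Wang and Huang (2021), abbreviated WWH below, gave such a guarantee for their method FLOW². This note gives a simpler, self-contained proof.

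### 1.1 Problem formulation

A configuration $x\in\mathcal X\subseteq\mathbb R^d$ has a loss $f(x)$ and an evaluation cost $g(x)\ge 0$, with $g$ measurable. Let $x^*$ minimize $f$, let $x_0$ be the starting point, and put $r_0=f(x_0)-f(x^*)$. The task is to reach a point with $\|\nabla f(x)\|\le\epsilon$ at small total cost, where $\|\cdot\|$ is the Euclidean norm. As in WWH's analysis, there is no projection step, and all trial points are taken to lie in $\mathcal X$.

### 1.2 Contribution

We prove WWH's main result, which consists of the convergence rate (their Theorem 2) and the cost guarantee (their Theorem 3). We also prove its convex companion (their Theorem 1). We keep their numbering of conditions and theorems, and assume none of their lemmas.

WWH identify the acceptance test as the main obstacle, because it distorts the distribution of the step. They define five subsets of the sphere and prove a symmetry lemma and a sign-and-inclusion lemma. They then compute expectations region by region and recombine them with volume weights.

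All of this is replaced by inequality (1) below, which involves no probability. Its proof is one triangle inequality if the algorithm moves, and one Taylor bound for each sign if it stays. Randomness enters only afterwards, through the average of $|v^{\mathsf T}u|$ over the whole sphere.

One point in the original cost theorem needs correction. It calls $K^*$ an expected number of iterations, but its proof treats $K^*$ as a fixed integer. We prove the stated formulas for every fixed horizon and for a class of random ones, and show by example that they can fail for a general random horizon. The $O(d\epsilon^{-2})$ guarantee is unaffected: we prove it for the actual random stopping time.

### 1.3 Related work

The closest short argument is that of Bergou, Gorbunov and Richtárik (2020, Lemma 3.5) for the stochastic three points method. They bound the decrease for each direction and then average, and we follow that plan. Their method keeps the best of $x$ and $x\pm\delta u$, and their proof starts from $f(x_{k+1})\le\min_\pm f(x_k\pm\delta u_k)$. However, this is false for FLOW², which takes the first improvement. If $f(x)=x/2-x^2$ on $[-1,1]$, $x_k=0$ and $\delta=u_k=1$, then FLOW² accepts the value $-1/2$ and never sees $-3/2$.

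One could ignore the second trial point and argue as for one-trial random search; see El Bakkali El Kadi et al. (2026, Lemma 3.1). That recovers the order of convergence but only half of the first-order decrease. Hare, Roberts and Royer (2025) compute the exact expected decrease, including for first-improvement polling, but do so for linear functions. Gratton et al. (2015) analyze random polling with a sufficient-decrease test and adaptive stepsizes, neither of which FLOW² has. We know of no earlier proof of WWH's exact bounds other than their own.

Several of our steps are borrowed. That a failed poll bounds the derivative is classical in direct search (Kolda, Lewis and Torczon 2003). The telescoping sum and the convex recursion appear in Bergou et al. and in WWH. The stopping-time estimate is the additive drift argument of He and Yao (see Lengler 2017), and the Gaussian computation in Fact 1 is standard. The idea behind the cost ceiling in Proposition 2 is WWH's. What we add is the treatment of an accepted step in (1), together with the single cost formula (3).

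## 2 Method

We recall the algorithm and then state the convergence and cost results. Full proofs are in Appendices A and B.

### 2.1 FLOW²

Fix a stepsize $\delta>0$. Let $u_0,u_1,\dots$ be independent and uniform on the unit sphere $\mathbb S\subset\mathbb R^d$.

> **Algorithm 1 (FLOW², WWH).** Evaluate $f(x_0)$. For $k=0,1,\dots$:
> 1. If $f(x_k+\delta u_k)<f(x_k)$, set $x_{k+1}=x_k+\delta u_k$.
> 2. Otherwise, if $f(x_k-\delta u_k)<f(x_k)$, set $x_{k+1}=x_k-\delta u_k$.
> 3. Otherwise, set $x_{k+1}=x_k$.

Write $\Delta_k=f(x_k)-f(x_{k+1})$. On every run, $\Delta_k\ge0$ and $\sum_k\Delta_k\le r_0$. Let $\mathbb E_k$ denote expectation over $u_k$ with $u_0,\dots,u_{k-1}$ fixed.

### 2.2 Convergence of FLOW²

**Insights about convergence.** To first order, the two trial points change the loss by opposite amounts. The size of the change is therefore the same for both, up to the Taylor remainder. If one of them is accepted, that size is the decrease, whichever point it was.

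**Condition 1 (Smoothness).** The loss $f$ is differentiable, and for some $L\ge0$ and all $x,y\in\mathcal X$,
$$|f(y)-f(x)-\nabla f(x)^{\mathsf T}(y-x)|\le \tfrac L2\|y-x\|^2 .$$

Define
$$c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)} .$$
This is WWH's constant, since $\Gamma(\frac{d+1}2)=\frac{d-1}2\Gamma(\frac{d-1}2)$ for $d\ge2$. Fact 1 shows that $c_d\ge\sqrt{2/(\pi d)}$.

**Proposition 1 (Decrease in one iteration).** Under Condition 1, for every direction $u_k\in\mathbb S$,
$$\Big|\,\Delta_k-\delta\,|\nabla f(x_k)^{\mathsf T}u_k|\,\Big|\le \frac{L\delta^2}{2}. \tag{1}$$
Consequently,
$$\mathbb E_k\Delta_k\ \ge\ \delta c_d\|\nabla f(x_k)\|-\frac{L\delta^2}{2}. \tag{2}$$

**Proof idea.** If the algorithm moves, take absolute values in Taylor's formula at the accepted point. If it stays, neither sign helped, so the linear term is no larger than the remainder.

**Theorem 1 (Convex case).** Let $f$ be convex and satisfy Condition 1. Let $R>0$ be a constant with $\|x_k-x^*\|\le R$ almost surely for $0\le k<K$. Then
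$$\mathbb E f(x_K)-f(x^*)\le e^{-\delta c_dK/R}\,r_0+\frac{L\delta R}{2c_d}.$$

WWH write $R=\max_k\|x_k-x^*\|$ and use it as a constant, which is the meaning spelled out here.

**Theorem 2 (Non-convex case).** Assume Condition 1.

(a) For every $K\ge1$,
$$\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_k)\|\le\frac{r_0+\frac12LK\delta^2}{c_d\,\delta}.$$
In particular, $\delta=\delta_0/\sqrt K$ gives
$$\min_{0\le k<K}\mathbb E\|\nabla f(x_k)\|\le\Big(\frac{r_0}{\delta_0}+\frac{L\delta_0}2\Big)\sqrt{\frac{\pi d}{2K}} .$$

(b) Let $\tau=\inf\{k\ge0:\|\nabla f(x_k)\|\le\epsilon\}$. If $L\delta<2c_d\epsilon$, then
$$\mathbb E\tau\le \frac{r_0}{\delta c_d\epsilon-L\delta^2/2}.$$
For $L>0$ and $\delta=c_d\epsilon/L$, this is at most $\pi dLr_0/\epsilon^2$.

Dropping the term $k=0$ in (a) and dividing by $K-1$ gives WWH's bound in its original form:
$$\min_{1\le k\le K-1}\mathbb E\|\nabla f(x_k)\|\le\frac{r_0+\frac12LK\delta^2}{c_d(K-1)\delta}\qquad(K\ge2).$$

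### 2.3 Cost analysis of FLOW²

Fix a locally optimal point $\tilde x^*$ and write $g^*=g(\tilde x^*)$. Throughout this subsection the start is cheap, meaning that $\gamma=g^*-g(x_0)>0$.

**Condition 2 (Lipschitz cost).** For a constant $U$ and a distance function $z$, we have $|g(x)-g(y)|\le U z(x-y)$ on $\mathcal X$.

Put $D=U\max_{u\in\mathbb S}z(\delta u)$, taken to be positive, and $M=\lceil\gamma/D\rceil$. We use Condition 2 only through $g(x\pm\delta u)\le g(x)+D$.

**Condition 3 (Local monotonicity).** If $g^*\le g(x)<g(y)\le g^*+2D$, then $f(y)\ge f(x)$.

**Proposition 2 (Cost of an iterate).** Under Conditions 2 and 3, for all $k$,
$$g(x_k)\le\min\{g(x_0)+kD,\ g^*+D\}.$$

Let $G_K$ be the cost of all trial points evaluated in the first $K$ iterations. As in WWH's proof, this excludes the one-time initialization cost $g(x_0)$.

**Theorem 3 (Total evaluation cost).** Assume Conditions 2 and 3.

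(a) On every run and for every $K\ge0$,
$$G_K\le 2K(g^*+2D)-\min\{K,M\}\,(\gamma+2D). \tag{3}$$

(b) Let $N$ be a number of iterations with finite mean $K^*$. Suppose that $N$ is constant or, more generally, that $N\le M$ almost surely or $N\ge M$ almost surely. Then
$$\mathbb E G_N\le\begin{cases}K^*\big(g^*+g(x_0)\big)+2K^*D, & K^*\le M,\\[2pt] 2K^*g^*+4K^*D-\big(\frac\gamma D+2\big)\gamma, & K^*>M.\end{cases}$$

(c) Assume also Condition 1 with $L>0$, and take $\delta=c_d\epsilon/L$. Then
$$\mathbb E G_\tau\le \frac{2\pi dLr_0}{\epsilon^2}\,(g^*+2D),$$
which is $O(d\epsilon^{-2})\,g^*$ when $D\le g^*$.

The first case of (b) is WWH's bound. The second is smaller than theirs by $3\gamma$. Part (c) is their approximation guarantee with an explicit constant.

**Remark 1 (The meaning of $K^*$).** Part (b) covers the fixed horizon used in WWH's proof. It also covers stopping on entry into a sufficiently small ball around $\tilde x^*$, provided $g$ is continuous there. Indeed, for $k<M$ we have $g(x_k)\le g(x_0)+(M-1)D<g^*$, so such a ball is not entered before iteration $M$. Some restriction on $N$ is necessary, as Appendix B.2 shows. For arbitrary $N$, the valid statement is the expectation of (3), in which $\mathbb E\min\{N,M\}$ takes the place of $\min\{K^*,M\}$.

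### 2.4 Discussions

**(1) Polling order.** The proof of (1) uses only that the algorithm moves to some improving trial point if there is one, and stays otherwise. It therefore covers FLOW² and the three points method at once. It also allows the cheaper trial point to be tested first.

**(2) Sharpness.** Since (1) is two-sided, it also gives $\mathbb E_k\Delta_k\le\delta c_d\|\nabla f(x_k)\|+L\delta^2/2$. Thus the coefficient $c_d$ in (2) cannot be increased.

**(3) Scope.** Like WWH's theorems, these results concern FLOW² itself. They do not cover the restarts, projections and adaptive stepsizes of the practical method CFO.

## 3 Conclusion and Future Work

The convergence of FLOW² follows from one deterministic estimate, with no analysis of which directions are accepted. That estimate does not depend on the distribution of the directions or on the stepsize being constant. It may therefore also help in analyzing the adaptive stepsizes of CFO.

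## A More Details about Convergence Analysis

Throughout, $b=L\delta^2/2$.

### A.1 A standard fact

**Fact 1.** If $u$ is uniform on $\mathbb S$ and $v\in\mathbb R^d$, then $\mathbb E|v^{\mathsf T}u|=c_d\|v\|$. Moreover, $c_d\ge\sqrt{2/(\pi d)}$.

*Proof.* A standard Gaussian vector can be written as $\rho u$, with its length $\rho$ independent of $u$. Since $v^{\mathsf T}(\rho u)$ has law $\mathcal N(0,\|v\|^2)$,
$$\mathbb E\rho\cdot\mathbb E|v^{\mathsf T}u|=\sqrt{2/\pi}\,\|v\|.$$
The mean of the chi distribution is
$$\mathbb E\rho=\frac{\int_0^\infty t^{d}e^{-t^2/2}\,dt}{\int_0^\infty t^{d-1}e^{-t^2/2}\,dt}=\frac{\sqrt2\,\Gamma((d+1)/2)}{\Gamma(d/2)},$$
which gives the identity. The lower bound follows from $\mathbb E\rho\le(\mathbb E\rho^2)^{1/2}=\sqrt d$. ∎

### A.2 Full proofs of Proposition 1, Theorem 2 and Theorem 1

*Proof of Proposition 1.* Put $a=\delta\nabla f(x_k)^{\mathsf T}u_k$ and $s_\pm=f(x_k\pm\delta u_k)-f(x_k)$. Condition 1 gives $|s_\pm\mp a|\le b$.

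If the algorithm moves, then $\Delta_k=|s_\pm|$ for one of the signs, and $\big||s_\pm|-|a|\big|\le|s_\pm\mp a|\le b$.

If it stays, then $\Delta_k=0$ and $0\le s_\pm\le\pm a+b$ for both signs, so $|a|\le b$.

This proves (1). Averaging $\Delta_k\ge|a|-b$ over $u_k$ with Fact 1 gives (2). ∎

*Proof of Theorem 2.* (a) Take expectations in (2) and sum over $k<K$:
$$\delta c_d\sum_{k<K}\mathbb E\|\nabla f(x_k)\|\le \mathbb E\sum_{k<K}\Delta_k+Kb\le r_0+Kb .$$

(b) The event $\{\tau>k\}$ is determined by $u_0,\dots,u_{k-1}$, and on it $\|\nabla f(x_k)\|>\epsilon$. Since $\Delta_k\ge0$ everywhere, (2) gives
$$\mathbb E\Delta_k\ge(\delta c_d\epsilon-b)\Pr(\tau>k).$$
Summing over all $k\ge0$ gives $r_0\ge(\delta c_d\epsilon-b)\,\mathbb E\tau$.

The bounds for the two particular stepsizes follow by substitution, using $c_d^{-2}\le\pi d/2$. ∎

*Proof of Theorem 1.* Put $q=\delta c_d/R$ and $h_k=\mathbb Ef(x_k)-f(x^*)-b/q$. The claim is that $h_K\le e^{-qK}r_0$, so we may assume $h_K>0$. The sequence $h_k$ is nonincreasing, hence positive for all $k\le K$. For $k<K$, convexity gives $f(x_k)-f(x^*)\le R\|\nabla f(x_k)\|$, and then (2) gives
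$$h_{k+1}\le(1-q)h_k\le e^{-q}h_k .$$
Since $h_0\le r_0$, the claim follows. ∎

## B More Details about Cost Analysis

### B.1 Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* A step raises the cost by at most $D$, which gives the first bound. Suppose $x_{k+1}$ is the first iterate with cost above $g^*+D$. Then
$$g^*<g(x_k)<g(x_{k+1})\le g^*+2D .$$
Condition 3 gives $f(x_{k+1})\ge f(x_k)$, so this step could not have been accepted. ∎

*Proof of Theorem 3.* (a) Let $m=\min\{K,M\}$. By Proposition 2 and $(m-1)D\le\gamma$,
$$\sum_{k<m}g(x_k)\le m\Big(g(x_0)+\frac{(m-1)D}2\Big)\le m\Big(g^*-\frac\gamma2\Big).$$
Every later iterate costs at most $g^*+D$. Iteration $k$ evaluates at most two points, each of cost at most $g(x_k)+D$. Hence
$$G_K\le 2m\Big(g^*-\frac\gamma2\Big)+2(K-m)(g^*+D)+2KD=2K(g^*+2D)-m(\gamma+2D).$$

(b) The hypothesis gives $\mathbb E\min\{N,M\}=\min\{K^*,M\}$. Take the expectation of (3) at $K=N$. If $K^*\le M$, substitute $\gamma=g^*-g(x_0)$. If $K^*>M$, use $M\ge\gamma/D$.

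(c) By (3), $G_\tau\le2\tau(g^*+2D)$. Apply Theorem 2(b). ∎

### B.2 Why Theorem 3(b) restricts the horizon

This example is not used in any proof above. Take $d=1$, $\delta=1$, $x_0=0$, an integer $M\ge42$, and $n=2M-1$.

Choose $f'$ continuous and piecewise linear with finitely many pieces. Let it be positive on $(-1,-\frac12)\cup(n,\infty)$ and negative on $(-\infty,-1)\cup(-\frac12,n)$, with $\int_{-1}^nf'=0$. Then Condition 1 holds, and both $-1$ and $n$ minimize $f$. Fix $0<\epsilon<\min\{|f'(j)|:j=0,\dots,n-1\}$.

Let $\tilde x^*=n$ and $g(x)=1+\min\{\max\{x,0\},M\}$. Condition 2 holds with $D=1$, and $\gamma=M$. Condition 3 holds vacuously, because no cost exceeds $g^*=M+1$.

Both neighbors of $0$ improve the loss, so the first trial is accepted. If $u_0=-1$, then $\tau=1$. If $u_0=1$, the algorithm moves right in every iteration until $\tau=n$. Thus $K^*=\mathbb E\tau=M$, and the first formula in Theorem 3(b) would give the bound $M(M+4)$.

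On the rightward run, each iteration $j=1,\dots,n-1$ evaluates $j+1$, and with probability $\frac12$ also evaluates $j-1$. Its expected cost is at least $\frac32\min\{j,M\}$. Therefore
$$\mathbb EG_\tau\ge\frac12\cdot\frac32\sum_{j=1}^{2M-2}\min\{j,M\}=\frac98M(M-1)>M(M+4).$$
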